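# Shuffle, Then Deal: On Optimal Splits for Unknown Retrievers

Claude

*Autonomous unpublished manuscript*

## Abstract

A parallel reranking round divides a retriever's list into $H$ groups and keeps the best $q$ passages of each. Round-robin dealing is known to minimize the expected number of true top-$k$ passages lost when they are spread uniformly over a prefix of the list. We remove the uniformity assumption, covering Plackett–Luce, Thurstone and Mallows retrievers and their mixtures. On every such retriever, round-robin is the worst of all deals, and it can lose to a random partition. Shuffling each run of $H$ ranks before dealing repairs this. The shuffled deal is stochastically at least as good as both, and is exactly minimax among all splits at every retriever depth simultaneously. We then compare against the best split tailored to each retriever. One fixed rule, a shuffled deal with byes, matches its expected loss using quota $\lceil(\gamma+1/H)q\rceil$, where $\gamma=1.618\ldots$ is the golden ratio. No fixed rule does so with quota below $(\gamma-1/H)q$.

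## 1 Introduction

A listwise reranker orders only a limited number of passages per call. To handle a long list in few rounds, a schedule can divide it into groups, rank them concurrently and pass a quota from each to a final call. Any group with too many good passages then loses some of them, so the choice of groups matters.

Clavié et al. [3] analyze this choice for their schedule DealRank. Their Proposition 1 assumes that the true top $k$ is a uniformly random subset of the retriever's top $R$. It shows that round-robin dealing minimizes expected cuts, and that a random partition lies between dealing and contiguous chunks. The result extends to mixtures over $R$, under which the probability of a set depends only on its deepest rank. The usual models of noisy rankings do not have this form. They prefer rank 1 to rank 2 even when a deeper rank is already in the top $k$.

Approximate top-$k$ selection faces the same problem. Its recall formulas assume uniform placement [13], and interleaving [10] and bit reversal [6] are used empirically to cope with clustered inputs. Randomizing within strata is an old idea, familiar from the seeding pots of sports draws. Goldstein et al. [5] show that finer strata improve certain Monte Carlo estimators in convex order, and Bai [1] shows that pairing adjacent units minimizes mean squared error among stratified experiments. In reliability theory, assembling the best parts together is known to be extremal [4, 8], and our sorting arguments are in that spirit.

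We also borrow two questions. Ordinal scheduling asks what can be done knowing only the order of the jobs [11]. Resource augmentation asks how much extra capacity makes up for missing information [2, 9]. To our knowledge, neither has been answered for quota cuts.

### 1.1 Contribution

Our results hold for a class of *ordered* retrievers that contains the model of [3].

First, we find a split that is exactly minimax over this class (Proposition 1). Suppose the true top $k$ lies within depth $R$. The shuffled deal then loses no more than the optimum of the uniform model, and no split can guarantee less. It needs no knowledge of $R$, $k$ or the retriever. The result holds for every tail probability of the number of cuts, and it contains the optimality theorem of [3] as a special case. Round-robin dealing does not have this guarantee.

Second, we give a guarantee for each retriever separately (Proposition 2). A shuffled deal with byes and a larger quota cuts no more, on average, than the best split designed for that retriever.

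Third, we show that the extra quota is necessary (Proposition 3). The optimal factor tends to the golden ratio as $H$ and $q$ grow. For five groups with a quota of four, the setting of DealRank, the required quota is exactly seven.

## 2 Retrievers and Shuffled Deals

**Setting.** We identify passages with their retriever ranks $[N]=\{1,\ldots,N\}$. As in [3], the reranker follows one true ranking in all its calls, and $T\subseteq[N]$ is the true top $k$. A *split* $P=(P_1,\ldots,P_H)$ partitions $[N]$ into groups of any sizes, possibly empty. Random splits are independent of $T$. The *loads* are $x_h=|T\cap P_h|$. At quota $q\ge1$ the split cuts $\sum_h(x_h-q)_+$ passages of $T$, and $\ell_q(P)$ denotes the expectation of this number.

**Retrievers.** A retriever is a law for $T$. We call it *ordered* if it is a mixture of laws of the following two kinds.

* A *score retriever* takes the $k$ largest of $N$ independent scores, whose densities satisfy $f_i(x)f_j(y)\ge f_i(y)f_j(x)$ for $i<j$ and $x>y$. Nonincreasing means plus i.i.d. log-concave noise have this property. Gumbel noise gives Plackett–Luce and Gaussian noise gives Thurstone.
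* A *relevance retriever* includes each rank $i$ independently with probability $p_i$, where $p_1\ge\cdots\ge p_N$, and conditions on $|T|=k$. The top $k$ of a Mallows ranking has this form, since its law is proportional to $\prod_{i\in T}\theta^i$ with $0<\theta\le1$.

The *uniform retriever of depth $R$*, studied in [3], is the relevance retriever with $p_i=1/2$ for $i\le R$ and $p_i=0$ otherwise.

**Splits.** In this section $N=Hw$. Divide the list into *pots* of $H$ consecutive ranks. A *deal* gives each group, or *hand*, one rank from every pot. Round-robin dealing, $\mathrm{rr}$, always gives hand $h$ the $h$-th rank of the pot. The **shuffled deal**, $\mathrm{sh}$, distributes each pot by an independent uniform permutation. We write $\mathrm{rand}$ for a uniform partition into groups of $w$, and $\mathrm{chunk}$ for the partition into intervals of $w$.

**Comparing splits.** A function $\phi$ of the loads is *Schur-convex* if it is symmetric and does not increase when a unit moves from one load to a strictly smaller one. With the other loads and $x_1+x_2$ fixed, such a function is nondecreasing in $|x_1-x_2|$. Examples are the number of cuts and the indicator that it exceeds a given value. We write $P\preceq P'$ if $\mathbb E\phi(P)\le\mathbb E\phi(P')$ for all Schur-convex $\phi$. This is stochastic majorization [12], and it implies stochastic dominance of the number of cuts at every quota.

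**Proposition 1.** *The following hold for every $k$ and every ordered retriever.*

*(a) For every permutation $\pi$ of the ranks, $\mathrm{sh}\preceq\pi(\mathrm{sh})$. For every split $P$ into groups of $w$, $P\preceq\mathrm{chunk}$. In particular, $\mathrm{sh}\preceq\mathrm{rand}\preceq\mathrm{chunk}$.*

*(b) Every deal $P$ satisfies $P\preceq\mathrm{rr}$. In particular, $\mathrm{sh}\preceq\mathrm{rr}$.*

*Moreover, let $k\le R\le N$ and let $\phi$ be Schur-convex. Let $\mathcal O_R$ be the ordered retrievers with $T\subseteq[R]$, and let $v_\phi(R)$ be the value of $\mathbb E\phi(\mathrm{rr})$ under the uniform retriever of depth $R$.*

*(c) With the minimum taken over all random splits, of any group sizes,*
$$\max_{\mathcal O_R}\mathbb E\phi(\mathrm{sh})=\min_P\max_{\mathcal O_R}\mathbb E\phi(P)=v_\phi(R).$$

The proof uses three lemmas.

**Lemma 1.** *Take an ordered retriever and disjoint pairs of ranks. There is a conditioning that fixes $T$ outside the pairs and the number of members of $T$ in each pair, with the following property. The pairs containing exactly one member are independent, and in each of them that member is the smaller rank with probability at least $1/2$.*

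*Proof.* Condition on the mixture component. For a score retriever, condition also on the scores outside the pairs and on the unordered two scores of each pair. The assignments of scores within pairs are then independent. By the density inequality, the smaller rank gets the higher score with probability at least $1/2$.

For a relevance retriever, condition on $T$ outside the pairs and on the count in each pair. The pairs are again independent, and $p_i(1-p_j)\ge p_j(1-p_i)$ for $i<j$. ∎

**Lemma 2.** *(i) Let $\varepsilon_t$ be independent signs, each equal to $+1$ with probability at least $1/2$. Negating a fixed subset of them makes $|\sum_t\varepsilon_t|$ stochastically no larger.*

*(ii) Let $A,B$ be disjoint sets of ranks, matched in pairs. Let $A^*$ take the smaller rank of each pair and $B^*$ the larger. Under an ordered retriever, conditionally on $T\setminus(A\cup B)$,*
$$\big||T\cap A|-|T\cap B|\big|\ \le_{\rm st}\ \big||T\cap A^*|-|T\cap B^*|\big|.$$
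*In particular, this holds when $|A|=|B|$ and $A^*,B^*$ are the first and second halves of $A\cup B$ in rank order.*

*Proof.* (i) Consider any $n$ of the signs. Changing a minus to a plus does not lower the probability of a pattern. Changing a uniformly chosen minus in a uniform pattern with $j$ pluses gives a uniform pattern with $j+1$ pluses. So the average probability of a pattern with $j$ pluses is nondecreasing in $j$. As $\binom nj=\binom n{n-j}$, the sum of these signs is at least as likely to equal $u>0$ as $-u$.

Let $U$ and $V$ be the sums of the retained and the negated signs. Given nonzero values of $|U|$ and $|V|$, their signs are independent with nonnegative means, so they agree with probability at least $1/2$. Hence $|U+V|$ takes the larger of its two possible values at least as often as $|U-V|$ does. If $UV=0$, the two are equal.

(ii) Apply Lemma 1. The difference for $A^*,B^*$ is a sum of signs as in (i), and the difference for $A,B$ negates a fixed subset of them. For the last statement, match $A\cap A^*$ with $B\cap B^*$, and $B\cap A^*$ with $A\cap B^*$. The matched sets have equal sizes. ∎

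**Lemma 3.** *Fix $T$, and distribute arbitrary disjoint pots of size $H$ by independent uniform permutations. Let $n_j$ count the members of $T$ in pot $j$. For Schur-convex $\phi$, the expectation of $\phi$ is a symmetric function of the $n_j$. With the other counts and $n_1+n_2$ fixed, it is nonincreasing in $|n_1-n_2|$.*

*Proof.* The hands receiving a member of $T$ from pot $j$ form a uniform $n_j$-subset $S_j$ of $[H]$, independently over $j$. This gives symmetry. The expectation of $\phi$ given $S_1,S_2$ depends on them only through $n_1+n_2$ and the overlap $o=|S_1\cap S_2|$.

This conditional expectation is nondecreasing in $o$. Raising $o$ by one replaces two entries $(1,1)$ of $\mathbf 1_{S_1}+\mathbf 1_{S_2}$ by $(2,0)$, say at hands 1 and 2. Condition on $S_j\setminus\{1,2\}$ for all $j\ge3$. This fixes $x_1+x_2$ and all other loads, and these pots contribute a sum $D$ of independent fair signs to $x_1-x_2$. Since $D$ is symmetric and unimodal on its lattice, $|D|\le_{\rm st}|D+2|$.

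The overlap has probabilities proportional to
$$\frac1{o!\,(n_1-o)!\,(n_2-o)!\,(H-n_1-n_2+o)!}.$$
If $n_1\ge n_2+2$, passing to $(n_1-1,n_2+1)$ multiplies these weights by $(n_1-o)/(n_2+1-o)$, which increases in $o$, and adds a new largest value $o=n_2+1$. Balancing the counts therefore makes the overlap stochastically larger. ∎

*Proof of Proposition 1.* (a) The split $\pi(\mathrm{sh})$ is a shuffled deal from other pots. Replace two of its pots by the first and second halves of their union. By Lemmas 2(ii) and 3, this does not increase $\mathbb E\phi$. Sort pot 1 against each later pot in this way, then pot 2, and so on. We end at $\mathrm{sh}$.

Apply the same sorting to the *groups* of $P$. By Lemma 2(ii), this never decreases $\mathbb E\phi$, and it ends at $\mathrm{chunk}$. Finally, $\pi(\mathrm{sh})$ has the law of $\mathrm{rand}$ when $\pi$ is uniform.

(b) Match the ranks of two hands by pot, and give the earlier hand the smaller rank of every pair. By Lemma 2(ii), this does not decrease $\mathbb E\phi$. Sorting the hands against each other as above ends at $\mathrm{rr}$.

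(c) Under the uniform retriever of depth $R$, the value $\mathbb E\phi(P)$ depends only on the multiset of counts $c_h=|P_h\cap[R]|$. In any deal these differ by at most one, so every deal has value $v_\phi(R)$.

For the upper bound, take a retriever in $\mathcal O_R$ and let $\pi$ permute $[R]$ uniformly. Then $\pi^{-1}T$ is a uniform $k$-subset of $[R]$, so (a) gives $\mathbb E\phi(\mathrm{sh})\le\mathbb E\phi(\pi(\mathrm{sh}))=v_\phi(R)$.

For the lower bound, use the uniform retriever and suppose $c_1\ge c_2+2$. Pair each rank of $P_2\cap[R]$ with its own rank of $P_1\cap[R]$. Condition on the count in each pair and on $T$ outside the pairs. Then $x_1-x_2$ is a sum of independent fair signs and constant signs $+1$. Moving an unpaired rank of $P_1\cap[R]$ to $P_2$ negates at most one sign. By Lemma 2(i), it does not increase $\mathbb E\phi$. Repeating balances the counts, so every split has value at least $v_\phi(R)$. ∎

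**Consequences.** For $H=5$, $w=20$, $q=4$ and $k=10$, the expected cuts reported in [3] are about $0.05$ at depth 30, $0.10$ at depth 50 and $0.149$ at depth 100. With shuffling, these become upper bounds for every ordered retriever of that depth. Part (a) also shows that scrambling the retriever's list, independently of $T$, can only hurt the shuffled deal and only help chunks. The noisy rankers of [3], which advance on average a concave amount $a(x)$ of a load $x$, are covered by $\phi=-\sum_h a(x_h)$.

The comparison extends to the final ranking. The $i$-th best survivor has true rank at most $k$ exactly when at most $k-i$ of the true top $k$ are cut. Score and Mallows retrievers are ordered for all $k$ at once. For them, (a) and (b) therefore order the true rank at each output position stochastically. They also order expected nDCG at any cutoff up to $Hq$, when gain is a nonincreasing function of true rank.

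**Why shuffle.** Let $H\ge2$, $k=q+1$ and $q\le m<w$. Consider the relevance retriever in which rank 1 is certain and the other $q$ members of $T$ are uniform in $\{2,\ldots,mH+1\}$. Round-robin cuts a passage with probability $\binom mq/\binom{mH}q$. At $m=w-1$ this is strictly more than the $\binom{w-1}q/\binom{N-1}q$ of a random partition. At $m=q$ it exceeds the minimax value $1/\binom{Hq+1}{q+1}$ by the factor $(Hq+1)/(q+1)$, which is $4.2$ for $H=5$ and $q=4$.

## 3 Quotas and Byes

Proposition 1 concerns the worst retriever of each depth. We now compete on every retriever with a split that knows its law. The list length $N$ is arbitrary from here on.

**Dealing with byes.** Choose a quota $Q$ and a number of hands $1\le J\le H$. Put the first $(H-J)Q$ ranks into $H-J$ groups of $Q$. These *byes* all advance. Divide the remaining ranks into consecutive pots of $J$, padding the last with blanks, and give them to the $J$ hands by a shuffled deal. Call this split $D_{J,Q}$. When $J=H$, it is the shuffled deal itself.

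**Proposition 2.** *Suppose that*
$$JQ\ge Hq\qquad\text{and}\qquad HQ>(H+J)q.$$
*Then, for every $N$, every $k$, every ordered retriever and every split $P$ into $H$ groups,*
$$\ell_Q(D_{J,Q})\le\ell_q(P).$$
*For mixtures of relevance retrievers, $HQ\ge(H+J)q$ suffices as the second condition.*

In particular, the shuffled deal with quota $2q+1$ matches every split with quota $q$, and quota $2q$ suffices for relevance retrievers.

We write $X\le_{\rm cx}X'$ if $\mathbb Eg(X)\le\mathbb Eg(X')$ for all convex $g$, and $X\le_{\rm icx}X'$ if this holds for all nondecreasing convex $g$. Both orders are preserved by independent sums. We use three standard facts.

* **(F1)** If a fraction $\theta$ of a population is marked, the number marked in a uniform $j$-subset is $\le_{\rm cx}\mathrm{Bin}(j,\theta)$ (Hoeffding [7, Theorem 4]).
* **(F2)** If $X\le_{\rm cx}X'$ are counts, then $\mathrm{Bin}(X,\theta)\le_{\rm cx}\mathrm{Bin}(X',\theta)$. Indeed, $x\mapsto\mathbb Eg(\mathrm{Bin}(x,\theta))$ has second difference $\theta^2\,\mathbb E\Delta^2g(\mathrm{Bin}(x,\theta))\ge0$.
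* **(F3)** A Bernoulli variable is $\le_{\rm cx}$ any integer variable with the same mean. To see this, subtract from $g$ the line through its values at 0 and 1.

*Proof of Proposition 2.* Put $d=Q-q\ge1$ and $Z=(H-J)Q+dJ=HQ-Jq$. The byes and the first $d$ pots fill $[Z]$, and the second condition says $Z>Hq$. If $N\le Z$, nothing is cut, so assume $N>Z$. We reduce to simple laws for $T$, and then bound both losses through one function $f$.

**Step 1: scrambling the top.** Let $D'$ be $D_{J,Q}$ after a uniform permutation of $[Z]$. We claim that $\ell_Q(D_{J,Q})\le\ell_Q(D')$.

Fix the permutation. If a rank $i$ in a pot is smaller than a bye $j$, exchange them. Under the conditioning of Lemma 1 for this pair, $j$ is no more likely than $i$ to lie in $T$. Cuts are nondecreasing in the loads of the hands, so the exchange does not increase their expectation. After finitely many exchanges the byes are the first ranks. Now sort the first $d$ pots as in Proposition 1(a), using Lemma 3 with $J$ hands. This ends at $D_{J,Q}$ and proves the claim.

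**Step 2: flattening the retriever.** We show that the law of $T$ is a mixture of laws of the form
$$T=S\cup U,\qquad U\text{ a uniform $m$-subset of }L,\tag{1}$$
where $S\subseteq[Z]$, the set $L$ is disjoint from $S$, and $S\cup L$ omits at most one rank of $[Z]$.

Take a relevance retriever and put $p=p_Z$. Label the ranks independently.

* A rank $i\le Z$ is *live* with probability $(1-p_i)/(1-p)$, and *sure* otherwise.
* A rank $i>Z$ is *live* with probability $p_i/p$, and *dead* otherwise.

Here $0/0$ is read as 0. Include every sure rank, no dead rank, and each live rank independently with probability $p$. Rank $i$ is then included with probability $p_i$, independently of the others. Conditioning on $|T|=k$ and on the labels gives (1), with $S$ the sure ranks and $L$ the live ones. No rank of $[Z]$ is omitted.

For a score retriever with $k<N$, first condition on the rank $j$ and the score $\tau$ of the $(k+1)$-th best passage. The law of $T$ becomes that of independent inclusions on $[N]\setminus\{j\}$ conditioned on size $k$, with probabilities $p_i=\int_\tau^\infty f_i$. Integrating the density inequality over $x>\tau>y$ shows that these are nonincreasing in $i$. Use the same labels, with $j$ dead. The case $k=N$ is a relevance retriever.

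It now suffices to prove $\ell_Q(D')\le\ell_q(P)$ under each law (1). Write $s=|S|$, $r=|L|$ and $n=|L\setminus[Z]|$. Then
$$r+s-Hq\ge n,\tag{2}$$
because $r+s\ge n+Z-1$ and $Z>Hq$. For relevance retrievers $r+s=n+Z$, so $Z\ge Hq$ is enough. This is the only use of strictness.

If $m\le q$, no hand of $D'$ has load above $d+m\le Q$, and we are done. So assume $m>q$. Let $B_1<\cdots<B_{m-1}$ be the order statistics of $m-1$ independent uniforms on $[0,1]$. They satisfy
$$\mathbb EB_j=\frac jm,\qquad \mathbb E[B_i\mid B_j]=\frac ijB_j\quad(i\le j).\tag{3}$$
Define
$$\rho=\frac mr,\qquad b=(1-\rho)\Big(1-\frac sZ\Big),\qquad f(t)=\mathbb E(\rho n-tHmB_q)_+.$$

**Step 3: every split cuts at least $f(b)$.** Consider a group with $c$ live ranks and $q-v$ sure ones, so that $v\le q$. Let $X$ count its members of $U$. It cuts $(X-v)_+$ passages. We claim that
$$\mathbb E(X-v)_+\ \ge\ \rho\,\mathbb E\Big(c-v-(r-m)\frac vqB_q\Big)_+.\tag{4}$$
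If $v\le0$, both sides equal $\rho c-v$.

For $v\ge1$, list $L$ with this group's ranks first. The $j$-th of them adds a cut when it lies in $U$ and at least $v$ of the previous $j-1$ do. Given that it lies in $U$, the other ranks of $L$ form a uniform arrangement of $m-1$ successes and $r-m$ failures. Let $K$ be the number of failures before the $v$-th success in such an arrangement. Then
$$\mathbb E(X-v)_+=\rho\sum_{j=1}^c\Pr(v+K\le j-1)=\rho\,\mathbb E(c-v-K)_+.$$
Generate the arrangement by sorting independent uniform labels, those of the successes being the $B_i$. Given these, $K$ is $\mathrm{Bin}(r-m,B_v)$. By (3), $\mathbb E[K\mid B_q]=(r-m)(v/q)B_q$, and Jensen's inequality gives (4).

Over all groups, the values of $c$ sum to $r$ and those of $v$ to $Hq-s$. A sum of positive parts is at least the positive part of the sum, and $\rho(r-m)=m(1-\rho)$. Hence
$$\ell_q(P)\ge\mathbb E\Big(\rho(r+s-Hq)-(1-\rho)\Big(1-\frac s{Hq}\Big)HmB_q\Big)_+\ge f(b),\tag{5}$$
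where the last step uses (2) and $Z\ge Hq$.

**Step 4: bounding a hand.** Let $M=|T\setminus[Z]|$. The load of a hand of $D'$ is $A+Y$, where $A$ counts the members of $T$ in a uniform $d$-subset of $[Z]$ and $Y$ comes from the later pots. Given $T$, these are independent. A later pot with $n_j$ members of $T$ contributes an independent Bernoulli variable of mean $n_j/J$. So (F3) gives $Y\le_{\rm cx}\mathrm{Bin}(M,1/J)$ given $T$.

The law of $A$ given $T$ depends only on $M$ and is stochastically nonincreasing in it. Write $A(M)$ for a variable with this law and, with independent summands, put
$$\psi(u,u')=\mathbb E\big(A(u)+\mathrm{Bin}(u',1/J)-Q\big)_+.$$
The first summand decreases stochastically in $u$ and the second increases in $u'$. Convexity of the positive part gives
$$\psi(u,u)+\psi(u',u')\le\psi(u,u')+\psi(u',u).$$
Substituting independent copies $M,M'$ yields $\mathbb E\psi(M,M)\le\mathbb E\psi(M,M')$. We may therefore treat the two summands as independent and bound their marginal laws separately.

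For the second summand, (F1) and (F2) give $\mathrm{Bin}(M,1/J)\le_{\rm cx}\mathrm{Bin}(m,\theta)$ with $\theta=n/(rJ)$.

For the first, let $W$ count the ranks of the $d$-subset that are not sure. Given the subset, the number of these lying in $T$ is hypergeometric, with at most $W$ draws and marked fraction $\rho$. By (F1), $A\le_{\rm icx}d-\mathrm{Bin}(W,1-\rho)$. Also $W\le_{\rm cx}\mathrm{Bin}(d,1-s/Z)$ by (F1). So (F2) gives $A\le_{\rm icx}d-V$, where $V\sim\mathrm{Bin}(d,b)$. Summing over the hands,
$$\ell_Q(D')\le J\,\mathbb E\big(\mathrm{Bin}(m,\theta)-(q+V)\big)_+,$$
with $V$ independent of the binomial.

For $q\le j\le m-1$,
$$\mathbb E(\mathrm{Bin}(m,\theta)-j)_+=m\,\mathbb E(\theta-B_j)_+\le m\,\mathbb E\Big(\theta-\frac jqB_q\Big)_+.$$
The equality holds because both sides vanish at $\theta=0$ and have derivative $m\Pr(\mathrm{Bin}(m-1,\theta)\ge j)$. The inequality is Jensen's, by (3). For $j\ge m$ the leftmost term is zero, so the bound holds for all $j\ge q$. Since $Jm\theta=\rho n$ and $J/q\ge H/Q$, we obtain
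$$\ell_Q(D')\le\mathbb Ef\Big(\frac{q+V}Q\Big).\tag{6}$$

**Step 5: comparing the bounds.** The function $f$ is nonincreasing, so (5) and (6) finish the proof if $b=0$. Let $b>0$.

The density of $B_q$ is proportional to $x^{q-1}(1-x)^{m-1-q}$. Thus $HmB_q$ has density $x^{q-1}g(x)$ for some nonincreasing $g$ on $(0,\infty)$. For $t>0$,
$$-t^{q+1}f'(t)=t^{q+1}\int_0^{\rho n/t}x^qg(x)\,dx=\int_0^{\rho n}y^qg(y/t)\,dy,$$
which is nonnegative and nondecreasing in $t$. Put $F(u)=f(u^{-1/q})$. Its derivative is $1/q$ times this quantity at $t=u^{-1/q}$, so $F$ is nondecreasing and concave.

Since $V\le d$, we have $(q+d)/(q+V)\le(j+d)/(j+V)$ for $1\le j\le q$. Therefore
$$\mathbb E\Big(\frac Q{q+V}\Big)^q\le\mathbb E\prod_{j=1}^q\frac{j+d}{j+V}=\sum_{v=0}^d\binom{d+q}{v+q}b^v(1-b)^{d-v}\le b^{-q}.$$
Jensen's inequality for $F$ gives $\mathbb Ef((q+V)/Q)\le F(b^{-q})=f(b)$. With (5) and (6), this proves the proposition. ∎

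### 3.1 The Golden Ratio

A *fixed rule* specifies, for each $N$, a random split of $[N]$ into $H$ groups. Let $Q^*(H,q)$ be the least quota $Q$ at which some fixed rule $D$ satisfies $\ell_Q(D)\le\min_P\ell_q(P)$ for all $N$, all $k$ and all ordered retrievers. The conditions of Proposition 2 are nearly necessary.

**Proposition 3.** *The quota $Q=Q^*(H,q)$ satisfies*
$$HQ\ge\big(H-1+\lceil Hq/Q\rceil\big)q.\tag{7}$$
*Consequently, with $\gamma=(1+\sqrt5)/2$,*
$$\Big(\gamma-\frac1H\Big)q\ \le\ Q^*(H,q)\ \le\ \Big\lceil\Big(\gamma+\frac1H\Big)q\Big\rceil.$$

*Proof.* Take a rule attaining $Q$, and let $N\ge Hq$. Call a group *large* if it has more than $Q$ ranks. One retriever will force few large groups, and another will force many.

First let $k=Hq$, let the first $(H-1)q$ ranks be certain, and let the other $q$ members of $T$ be uniform among the remaining ranks. A split with $q$ certain ranks in each of $H-1$ groups, and all other ranks in the last, cuts nothing at quota $q$. So the rule almost surely cuts nothing at quota $Q$.

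A group with $s_h$ certain ranks and $n_h$ others must then satisfy $s_h+\min(n_h,q)\le Q$. For a large group this forces $n_h>q$ and $s_h\le Q-q$. With $G$ large groups, summing over all groups gives
$$(H-1)q\le HQ-Gq.\tag{8}$$
Thus every split in the rule's support has $G\le G^*:=\lfloor HQ/q\rfloor-H+1$.

Next take the uniform retriever of depth $N$ with $k=\lfloor\sqrt N\rfloor$. On average the rule advances at most $G^*Q+HQk/N$ members of $T$. Under round-robin, every load tends to infinity in probability as $N\to\infty$, so at quota $q$ it advances $Hq-o(1)$. Hence $G^*Q\ge Hq$. As $G^*$ is an integer, (7) follows.

Put $c=Q/q$. By (7), $c-1/c\ge1-1/H$. The function $c-1/c$ has slope above 1 and equals 1 at $\gamma$, so $c\ge\gamma-1/H$.

Conversely, let $Q$ be any integer with $c=Q/q\ge\gamma+1/H$, so that $c-1/c\ge1+1/H$. Take $J=\lceil H/c\rceil\le H$. Then $JQ\ge Hq$ and $Hc\ge H+1+H/c>H+J$, so Proposition 2 applies. ∎

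For $H\ge2$, inequality (7) rules out $Q=q$. No fixed rule is therefore optimal on every ordered retriever at equal quotas, which is why Proposition 1 takes a minimax form. For $H=5$ and $q=4$, inequality (7) fails for $Q\le6$, while $Q=7$ and $J=3$ satisfy Proposition 2. Thus $Q^*(5,4)=7$, attained by fourteen byes and three shuffled hands.

**Equal groups.** If a rule uses $H$ groups of equal size, all of them are large once the list is long. Then (8) forces $Q\ge(2-1/H)q$. For $q<H$, the quota $2q+1$ of the shuffled deal is thus within one of the best possible with equal groups, and $2q$ is exactly optimal on relevance retrievers. Byes lower the factor from 2 to $\gamma$, at the price of hands about $H/J$ times as long.

**Known $k$.** The constant does not improve if the rule need only work for $k=Hq$. The first retriever in the proof is unchanged, and it also forces $c\ge1$. For the second, take $k=Hq$. The loads of round-robin tend to $\mathrm{Bin}(Hq,1/H)$, which has mean $q$ and variance at most $q$, so each hand cuts at most $\sqrt q/2$ on average in the limit. Hence $G^*Q\ge Hq\,(1-1/(2\sqrt q))$, and the same calculation gives $c\ge\gamma-1/H-1/(2\sqrt q)$.

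## 4 Conclusion

The uniform model cannot tell one deal from another. Ordered retrievers can, and they place round-robin last. Shuffling each pot leaves the calls, window sizes and rounds of a schedule unchanged, and turns the uniform model's optimum into an exact minimax guarantee over the whole class. Matching a split that knows the retriever requires a larger quota, by a factor that tends to the golden ratio. These results concern one elimination round. Their extension to hierarchical schedules, and their effect with real LLM rankers, remain to be studied.
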